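# Maximum Average Velocity of Ring-Road Mixed Traffic: A Bound for the Optimal Velocity Model, Approached by One Autonomous Vehicle under Weak Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected and automated vehicles (CAVs) are usually designed to steer mixed traffic to a uniform flow. The known limit on the velocity they can achieve concerns uniform flows only, and it allows a single CAV a gain that vanishes on long rings. This paper studies the long-run average velocity under arbitrary control, for the nonlinear optimal velocity model with a relative-velocity term. We first prove an upper bound for heterogeneous drivers and any number of CAVs, in terms of a Lipschitz envelope of the optimal velocity function. We then consider a class of S-shaped functions and drivers with a sufficiently small relaxation rate. One CAV can bring every sufficiently long ring close to the envelope, without collisions, by sustaining a periodic wave. For drivers who share the relaxation rate and the shape of this function, the two results give the exact maximum as the ring grows and the relaxation rate then tends to zero. This maximum exceeds the uniform-flow limit at every density where uniform flow is unstable, and no vanishing fraction of CAVs does better than one.

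## I. Introduction

Congested roads move fewer vehicles than they were built for, and vehicle automation offers a way to act on them from inside the traffic stream. In the ring-road experiments of Stern et al. [1], one controlled vehicle removed the stop-and-go waves of about twenty human-driven vehicles (HDVs). Linear analysis explained this effect for identical drivers [2], [3], and Wang, Zheng, Xu, Wang and Li [4] extended it to heterogeneous drivers. Local stabilization of a nonlinear ring was proved in [5].

A natural next question is how fast a CAV can make the traffic move. The answer in [3], [4] is the equilibrium velocity obtained when the CAV gives its whole spacing to the HDVs. For $N$ identical HDVs with optimal velocity function $V$ on a ring of length $L$, this is $V(L/N)$. The gain over an evenly spaced ring is of order $1/N$. However, this argument compares equilibria with one another. It says nothing about controllers that never let the traffic settle.

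The other work closest to this question falls into three groups.

1) *Optimization methods.* Controllers have been tuned in simulation to recover the equilibrium flow [6]. Equilibrium time gaps have been optimized under a linear stability constraint [7], and optimal controls are known to exist for nonlinear platoons on a fixed horizon [8]. These studies do not bound the average velocity of all controlled motions.

2) *Order-preserving models.* When a comparison principle holds, the long-run flow can be computed. Examples are the optimal velocity model with strong relaxation [9] and first-order ring models with speed caps [10]. Such models do not amplify disturbances.

3) *Spontaneous waves.* Jam fronts in the optimal velocity model have been studied asymptotically and numerically [11], [12]. In simulations, jams carry more flow than uniform traffic at some densities and less at others [13]. These waves are selected by the drivers, so they do not show what control can achieve.

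In this paper, we maximize the average velocity over all collision-free motions. The answer is governed by the smallest majorant of $V$ whose slope does not exceed an explicit constant. Our contributions are as follows.

1. We bound the average velocity for all controllers and all driver parameters (Theorem 1). The bound has an explicit correction for each CAV and for each change of relaxation rate along the ring.
2. We show that one CAV approaches the envelope from every safe initial state (Theorem 2). This requires a long ring, weak relaxation, and optimal velocity functions that are close, after rescaling, to one S-shaped function satisfying Assumption 1. The main step is to prove that a large velocity front passes through arbitrarily many HDVs without spreading or breaking up, although it crosses the unstable range of spacings.
3. For a common relaxation rate and a common shape, we obtain the exact maximum in the limit of a long ring followed by weak relaxation (Theorem 3). In this regime, smoothing is strictly suboptimal for the average velocity wherever uniform flow is unstable.

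Section II gives the model and the problems. Section III proves the upper bound, and Section IV constructs the controller. Section V evaluates an example, and Section VI concludes. The front estimates are proved in the appendices.

## II. System Modeling and Problem Statement

### A. Modeling the Mixed Traffic System

Consider $n$ vehicles on a single-lane ring of length $L$. Vehicle $i$ has position $p_i$, velocity $v_i$ and spacing $s_i=p_{i-1}-p_i$, with $p_{i+n}=p_i-L$. The set of HDVs is $\mathcal H$. There are $N=|\mathcal H|\ge1$ HDVs and $n_c=n-N$ CAVs. Each HDV obeys the nonlinear model [14], [15] used in the simulations of [4]:

$$\dot v_i=\alpha_i\big(V_i(s_i)-v_i\big)+\beta_i(v_{i-1}-v_i). \tag{1}$$

Here $\alpha_i>0$ is the relaxation rate, $\beta_i\ge0$, and $V_i:[0,\infty)\to[0,v_{\max}]$ is nondecreasing and Lipschitz. The accelerations of the CAVs are the control inputs.

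### B. Problem Statement

**Definition 1 (Admissible motion).** A motion with locally Lipschitz velocities is admissible if the HDVs obey (1), and $s_i(t)\ge0$ and $0\le v_i(t)\le v_{\max}$ for all vehicles and all $t\ge0$.

**Definition 2 (Maximum average velocity).** The average velocity of an admissible motion is $\bar v=\limsup_{t\to\infty}p_i(t)/t$, which does not depend on $i$. Its supremum over all admissible motions is denoted by $\mathcal V$.

The throughput of the ring is $n\bar v/L$. No restriction is placed on the information or the control laws used by the CAVs.

**Problem 1 (Velocity limit).** Find an explicit upper bound on $\mathcal V$.

**Problem 2 (Controller synthesis).** Determine whether a single CAV can approach this bound on a long ring.

## III. Upper Bound on the Average Velocity

For each HDV, define

$$\kappa_i=\begin{cases}\beta_i,&\alpha_i\le\beta_i,\\ (\alpha_i+\beta_i)^2/(4\alpha_i),&\alpha_i>\beta_i,\end{cases}\qquad \hat V_i(\sigma)=\max_{s\ge\sigma}\big[V_i(s)-\kappa_i(s-\sigma)\big].$$

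Thus $\hat V_i$ is the smallest $\kappa_i$-Lipschitz majorant of $V_i$. With $x^\pm=\max\{\pm x,0\}$, we also define the lengths

$$e_i=\begin{cases}v_{\max}\,(1/\alpha_i-1/\alpha_{i-1})^+,&\text{if vehicle } i-1\text{ is an HDV},\\ v_{\max}/\alpha_i,&\text{if it is a CAV}.\end{cases}$$

**Theorem 1 (Upper bound).** Suppose that $v^*$ and $\sigma_i\ge0$ satisfy $\hat V_i(\sigma_i)\le v^*$ for all $i\in\mathcal H$, and

$$\sum_{i\in\mathcal H}(\sigma_i-e_i)\ge L. \tag{2}$$

Then $\mathcal V\le v^*$.

*Proof.* Let $i'$ be the nearest HDV ahead of HDV $i$. By (2), there are constants $c_i$ with $c_i-c_{i'}\le\sigma_i-e_i$ and $c_{i+n}=c_i+L$. Along an admissible motion, put

$$x_i=s_i-\sigma_i,\qquad r_i=p_i+c_i+v_i/\alpha_i-v^*t.$$

Both are periodic in $i$. We have $p_{i'}-p_i\ge s_i$ and $e_i\ge v_{i-1}/\alpha_i-v_{i'}/\alpha_{i'}$. These inequalities and (1) give

$$\dot x_i\le\alpha_i(r_{i'}-r_i-x_i),\qquad \dot r_i=V_i(s_i)-v^*+\frac{\beta_i}{\alpha_i}\dot x_i. \tag{3}$$

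Moreover, $\hat V_i(\sigma_i)\le v^*$ implies $V_i(s_i)-v^*\le\kappa_ix_i^+$.

Set $\nu_i=(\alpha_i-\beta_i)^+/2$, so that $\kappa_i=(\beta_i+\nu_i)(1-\nu_i/\alpha_i)$, and define

$$\Phi_i=r_i+\frac{\nu_ix_i^++\beta_ix_i^-}{\alpha_i}\ \ge\ r_i.$$

Where $x_i<0$, (3) gives $\dot\Phi_i=V_i(s_i)-v^*\le0$. The same holds almost everywhere on $\{x_i=0\}$, where $\dot x_i=0$ almost everywhere. Where $x_i>0$,

$$\dot\Phi_i\le\kappa_ix_i+(\beta_i+\nu_i)(r_{i'}-r_i-x_i)=(\beta_i+\nu_i)(r_{i'}-\Phi_i)\le(\beta_i+\nu_i)(\Phi_{i'}-\Phi_i).$$

Hence the locally Lipschitz function $\max_{i\in\mathcal H}\Phi_i$ is nonincreasing. It follows that $p_i(t)-v^*t$ is bounded above. ∎

**Corollary 1 (Identical drivers).** For identical HDVs and any placement of the CAVs,

$$\mathcal V\le\hat V\Big(\frac{L+n_cv_{\max}/\alpha}{N}\Big). \tag{4}$$

*Proof.* Take every $\sigma_i$ equal to the argument of $\hat V$. ∎

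**Remark 1.** If $V'\le\kappa$ everywhere, then $\hat V=V$. The equilibrium bound of [3], [4] then holds for all controllers, up to a length $v_{\max}/\alpha$ per CAV. For $\beta=0$ this condition reads $\alpha\ge4\max V'$, the order-preserving regime of [9]. Adding a multiple of the velocity to the position is an idea from that setting, and a related structure appears in relaxation schemes for Hamilton–Jacobi equations [16]. Theorem 1 does not require (1) to preserve order.

## IV. Controller Synthesis and Maximum Average Velocity

### A. Driver Class and Normalized Model

Let vehicle $0$ be the only CAV, followed by HDVs $1,\dots,N$ with $\beta_i>0$. Write $V_i(s)=U_i(\beta_is)$ and

$$\xi_i=\beta_is_i,\qquad b_i=\xi_i-v_i,\qquad \Theta_i=\sum_{l=1}^i\frac1{\beta_l},\qquad\Theta=\Theta_N.$$

The quantity $-b_i$ is the Lagrangian marker of Aw and Rascle [17]. In the state $X_i=(v_i,b_i)$, measured in the maximum norm, (1) becomes

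$$\dot v_i=\beta_i(v_{i-1}-v_i)+\alpha_iR_i,\qquad\dot b_i=-\alpha_iR_i,\qquad R_i=U_i(v_i+b_i)-v_i. \tag{5}$$

Fix a nominal function $U$, and put $g(\xi)=\xi-U(\xi)$.

**Assumption 1 (S-shaped function).** The function $U:[0,\infty)\to[0,v_{\max}]$ is nondecreasing with Lipschitz derivative, and $U(\xi)<\xi$ for $\xi>0$. There are $0<\ell_1<\ell_2$ such that $U'>1$ on $(\ell_1,\ell_2)$ and $U'<1$ outside $[\ell_1,\ell_2]$. At the unique $\ell_0\in(0,\ell_1)$ with $g(\ell_0)=g(\ell_2)$, we have $U'(\ell_0)>0$.

The smallest 1-Lipschitz majorant of $U$ follows the tangent at $\ell_2$ backward until it meets the graph again:

$$\hat U(\ell)=\begin{cases}\ell-g(\ell_2),&\ell_0\le\ell\le\ell_2,\\U(\ell),&\text{otherwise}.\end{cases} \tag{6}$$

In particular, $\hat U>U$ exactly on $(\ell_0,\ell_2)$.

Fix any $\Lambda\ge\max\{1,\operatorname{Lip}U'\}$ and any acceleration $A>0$ for the CAV.

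**Definition 3 (Driver class).** A driver belongs to $\mathcal D(\alpha,\varepsilon)$ if $\alpha\le\alpha_i\le\Lambda\alpha$, $\Lambda^{-1}\le\beta_i\le\Lambda$, and

$$U_i(\xi)\le\xi,\qquad\operatorname{Lip}U_i'\le\Lambda,\qquad|U_i-U|+|U_i'-U'|\le\varepsilon.$$

A state of the ring is *safe* if all spacings are positive, all velocities lie in $[0,v_{\max}]$, and $b_i\ge0$ for every HDV. Every equilibrium with positive spacings is safe.

**Lemma 1 (Invariant sets).** Consider a driver in $\mathcal D(\alpha,\varepsilon)$.

1) If $v_{i-1}$ stays in $[0,v_{\max}]$, the conditions $0\le v_i\le v_{\max}$, $b_i\ge0$ and $s_i>0$ are preserved.

2) Let $(v',b')\le(v'',b'')$ be two zeros of $R_i$, with $U_i'\le1$ on $[v'+b',v''+b'']$. The box $[v',v'']\times[b',b'']$ is invariant while $v_{i-1}\in[v',v'']$.

*Proof.* In 1), the vector field (5) does not point outward on $v_i=0$, $v_i=v_{\max}$ or $b_i=0$. Also $\dot s_i\ge-v_i\ge-\beta_is_i$. In 2), $R_i$ is nonincreasing in $v$ and nondecreasing in $b$ on the box. It vanishes at the two given corners, which gives the required sign on each face. ∎

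### B. Propagation of Velocity Fronts

Choose $b_*$ slightly larger than $g(\ell_2)$. The equation $g(\xi)=b_*$ has three roots $\xi_-<\xi_m<\xi_+$, with $0<U'(\xi_\pm)<1<U'(\xi_m)$. Put

$$v_\pm=\xi_\pm-b_*,\qquad X_\pm=(v_\pm,b_*),\qquad\Delta=v_+-v_-=\xi_+-\xi_-.$$

For small $\varepsilon$, driver $i$ has equilibria $X_i^\pm=X_\pm+O(\varepsilon)$ with velocities $v_\pm$.

The states $X_\pm$ share the value of $b$, which is the slow variable of (5). A driver can therefore pass quickly from one to the other with little left to relax. The difficulty is that small errors could accumulate over many vehicles. The next lemma excludes this.

Lemmas 2–4 concern the open chain (5), with drivers in $\mathcal D(\alpha,\varepsilon)$, safe initial data and a prescribed $v_0(t)\in[0,v_{\max}]$. None of their constants depends on $N$.

**Lemma 2 (Persistence of fronts).** For every small $\delta>0$ there is $\eta\in(0,\delta)$ such that the following holds for all sufficiently small $\varepsilon$ and $\alpha$. Let $t_0\le t_1\le\dots\le t_N$, and suppose $\|X_i(t_i)-X_-\|\le\eta$ for $i\ge1$. Suppose that $v_0$ equals $v_-$ from $t_0$ until some time, then changes at rate $A$ to $v_+$ and stays there. Then there are times $t_i\le S_i\le T_i\le S_i+1/\alpha$, possibly infinite, such that

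- $\|X_i-X_-\|\le\delta$ on $[t_i,S_i)$;
- $\|X_i-X_+\|\le\delta$ on $[T_i,\infty)$;
- $|b_i-b_*|\le\delta$ and $v_i\in[v_--\delta,v_++\delta]$ on $[t_i,\infty)$.

The corresponding statement holds for a falling front from $X_+$ to $X_-$.

**Lemma 3 (Propagation speed).** Let $0<\delta<1$ and $\lambda=\delta/(2\Lambda)$, and let $\alpha$ be sufficiently small. If two solutions, including their inputs $v_0$, coincide up to time $\tau$, then

$$\|X_i(t)-X_i'(t)\|\le v_{\max}\,e^{\lambda(t-\tau-(1-\delta)\Theta_i)}.$$

**Lemma 4 (Recovery of the fast state).** Let $q>1/U'(\xi_+)$, and let $\delta$ and $\varepsilon$ be sufficiently small. For each $\alpha$ there are $C,\lambda'>0$ with the following property. If $v_0=v_+$ on $[\tau,\infty)$, and $\|X_i(t)-X_+\|\le\delta$ for all $i\ge1$ and $t\ge\tau+q\Theta_i$, then for these $i$ and $t$,

$$\|X_i(t)-X_i^+\|\le C\,i\,e^{-\lambda'(t-\tau-q\Theta_i)}.$$

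Lemma 2 is proved in Appendix A, and Lemmas 3 and 4 in Appendix B.

### C. Periodic Control with One CAV

The CAV alternates between $v_+$ and $v_-$ with period $\Theta$, which is approximately the time a front needs to cross the chain. One front then leaves the chain as the next one of the same kind enters. The total length of the chain stays almost constant, which allows the wave to fit on the ring.

**Theorem 2 (Approaching the envelope).** Let Assumption 1 hold, and fix $\ell\in(\ell_0,\ell_2)$ and $\gamma>0$. There are $\varepsilon,\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0]$, the following holds for all sufficiently large $N$.

Consider any $N$ drivers in $\mathcal D(\alpha,\varepsilon)$, in any order, and one CAV on a ring of length $L\ge\ell\Theta$. From every safe initial state there is an admissible motion with all spacings positive and

$$\lim_{t\to\infty}\frac{p_i(t)}t\ge\hat U(\ell)-\gamma.$$

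After a finite start-up phase, the control is open-loop, has period $\Theta$, and takes values in $\{0,\pm A\}$.

*Proof.* **Step 1: Parameters.** We may assume $\gamma<\ell-\ell_0$. Define $\theta$ by

$$\theta\xi_++(1-\theta)\xi_-=\ell-\gamma/2. \tag{7}$$

As $b_*\downarrow g(\ell_2)$, we have $\xi_-\to\ell_0$, $\xi_+\to\ell_2$ and $U'(\xi_+)\to1$, while $\theta$ tends to a limit in $(0,1)$. We can thus fix $b_*\le g(\ell_2)+\gamma/2$ with $\theta\in(0,1)$ and $q:=1+\theta/2>1/U'(\xi_+)$.

Put $C_1=7/\Delta$. Fix $\delta$ small enough for Lemmas 2–4 and such that

$$(C_1+2)\delta<\min\{\theta/4,\,1-\theta\},\qquad 3\delta+(C_1+2)\Delta\delta<\gamma/4. \tag{8}$$

Apply Lemma 2 to rising fronts with tolerance $\delta$, obtaining $\eta_\uparrow$. Apply it to falling fronts with tolerance $\eta_\uparrow/2$, obtaining $\eta_\downarrow$. Choose $\varepsilon$ and $\alpha_0$ so that all the lemmas apply and $\|X_i^\pm-X_\pm\|\le\eta_\downarrow/4$. Writing $\xi_i^-$ for the value of $\xi_i$ at $X_i^-$, we also require $\xi_i^-<\ell$ and $U_i'<1$ on $[0,\xi_i^-]$.

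Now fix $\alpha\le\alpha_0$. Below, $o(1)$ refers to $N\to\infty$. Note that $\Theta\ge N/\Lambda$.

**Step 2: Start-up.** The CAV stops within its initial spacing and waits. By Lemma 1, every HDV position is nondecreasing and bounded. Since accelerations are bounded, $v_i\to0$. The spacings converge, and (5) forces $U_i(\xi_i)\to0$. As $\xi-U_i(\xi)$ is strictly increasing on $[0,\xi_i^-]$, each $X_i$ eventually lies in the box with corners $(0,0)$ and $X_i^-$.

The CAV then accelerates to $v_-$ and holds this velocity. The boxes are invariant, so $\sum_{i\ge1}s_i<\ell\Theta\le L$. Each $p_0-p_i$ is now nondecreasing and bounded, and the same argument gives $X_i\to X_i^-$. Choose the time origin so that this motion satisfies $v_0=v_-$ and $\|X_i-X_-\|\le\eta_\uparrow/2$ for all $i\ge1$ and $t\ge-\Theta$.

**Step 3: The periodic input.** For $l=0,1,\dots$, the CAV starts accelerating to $v_+$ at time $\tau_{2l}=l\Theta$, and starts braking to $v_-$ at time $\tau_{2l+1}=(l+\theta)\Theta$. Both ramps have rate $A$. By (6) and (7), its average velocity is

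$$\theta v_++(1-\theta)v_-=\ell-\gamma/2-b_*\ge\hat U(\ell)-\gamma.$$

The HDV spacings stay positive by Lemma 1. It remains to prove that the spacing of the CAV stays positive, that is, $\sum_{i\ge1}s_i<L$.

Let $X^{(j)}$ be the solution in which the CAV performs only switches $0,\dots,j$. Thus $X^{(-1)}$ is the motion of Step 2. Put

$$t_{j,i}=\tau_j+\Theta_i-2\delta\Theta.$$

By Lemma 3, uniformly in $i$ and $j$, both $X^{(j)}$ and the actual solution $X$ satisfy

$$X_i^{(j)}(t),\ X_i(t)=X_i^{(j-1)}(t)+o(1)\qquad\text{for }t\le t_{j,i}+\Lambda. \tag{9}$$

We prove by induction on $j$ that, for all $i\ge1$ and $t\ge t_{j,i}$,

$$\|X_i^{(j-1)}(t)-X_-\|\le\eta_\uparrow/2\ \ (j\text{ even}),\qquad\|X_i^{(j-1)}(t)-X_+\|\le\eta_\downarrow/2\ \ (j\text{ odd}). \tag{10}$$

Step 2 gives the case $j=0$.

**Step 4: Arrival of a front.** Assume (10) for $j$. By (9), Lemma 2 applies to $X^{(j)}$ with $t_i=t_{j,i}$. We claim that

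$$T_i\le t':=\tau_j+\Theta_i+C_1\delta\Theta. \tag{11}$$

We treat even $j$, since the odd case is symmetric. With $\tilde v_l=v_l-v_-$, integration of $\dot s_l=\tilde v_{l-1}-\tilde v_l$ gives

$$\int_{t_0}^{t'}\tilde v_0=\sum_{l=1}^i\big[s_l(t')-s_l(t_l)\big]+\sum_{l=1}^i\int_{t_{l-1}}^{t_l}\tilde v_{l-1}+\int_{t_i}^{t'}\tilde v_i.$$

The left side is at least $\Delta(t'-\tau_j-\Delta/A)$. The first sum is at most $(\Delta+4\delta)\Theta_i$ by Lemma 2. The second is at most $\delta\Theta_i$ by (9) and (10).

If $T_i>t'$, the last integral is at most $\delta\Theta+\Delta/\alpha$, because $t'-t_i\le\Theta$ and $t'<S_i+1/\alpha$. We would obtain

$$7\delta\Theta\le6\delta\Theta+\Delta^2/A+\Delta/\alpha,$$

which is false for large $N$. This proves (11).

**Step 5: Closing the induction.** For odd $j$, (8) and (11) give $T_i\le t_{j+1,i}$. The falling front has tolerance $\eta_\uparrow/2$, so (10) holds for $j+1$.

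For even $j$, apply Lemma 4 with $\tau=\tau_j+C_1\delta\Theta$. Its hypothesis follows from (11). By (8),

$$t_{j+1,i}-\tau-q\Theta_i\ge\theta\Theta/4.$$

Hence $X_i^{(j)}=X_i^++o(1)$ for $t\ge t_{j+1,i}$, which again gives (10) for $j+1$. The required size of $N$ does not depend on $j$.

**Step 6: The ring constraint.** Lemma 2 and (9) give $\xi_i(t)\le\xi_++3\delta$ for the actual solution at all $t\ge0$. With (11), they also give $\xi_i(t)\le\xi_-+3\delta$ unless

$$t-\Theta_i\in[-2\delta\Theta,\ (\theta+C_1\delta)\Theta]\pmod\Theta.$$

For fixed $t$, the exceptional values of $\Theta_i\in(0,\Theta]$ lie in at most two intervals, of total length $(\theta+(C_1+2)\delta)\Theta$. The sum of $1/\beta_i=\Theta_i-\Theta_{i-1}$ over these indices exceeds that length by at most $2\Lambda$. By (7) and (8),

$$\sum_{i=1}^Ns_i\le(\xi_-+3\delta)\Theta+\Delta\big[(\theta+(C_1+2)\delta)\Theta+2\Lambda\big]\le(\ell-\gamma/4)\Theta+2\Lambda\Delta.$$

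This is less than $L$ for large $N$. All spacings are therefore positive and bounded, and every vehicle has the average velocity of the CAV. ∎

### D. Maximum Average Velocity

We now let the drivers share $\alpha$ and $U$, so that $V_i(s)=U(\beta_is)$. Their spacing scales $1/\beta_i$ may still differ widely. On a ring of length $L=\ell\Theta$, the equilibrium bound of [4] is $U(\ell)$.

**Theorem 3 (Maximum average velocity).** Let Assumption 1 hold and fix $\ell>0$. Consider a sequence of rings with $N\to\infty$ HDVs such that $\alpha_i=\alpha$, $U_i=U$, $\beta_i\in[\Lambda^{-1},\Lambda]$ and $L=\ell\sum_{i\in\mathcal H}1/\beta_i$. Let the CAVs be placed arbitrarily, with $1\le n_c=o(N)$. Then

$$\limsup_{N\to\infty}\mathcal V\le\hat U(\ell)\quad\text{for every }\alpha\le\Lambda^{-1},\qquad\lim_{\alpha\downarrow0}\ \liminf_{N\to\infty}\mathcal V=\hat U(\ell).$$

*Proof.* Write $\Theta=\sum_{i\in\mathcal H}1/\beta_i$. For $\alpha\le\Lambda^{-1}$, we have $\kappa_i=\beta_i$ and $\hat V_i(s)=\hat U(\beta_is)$. Apply Theorem 1 with $\beta_i\sigma_i=\ell+n_cv_{\max}/(\alpha\Theta)$. Continuity of $\hat U$ gives the upper bound.

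If $\ell\notin(\ell_0,\ell_2)$, equilibria give $\mathcal V\ge U(\ell)=\hat U(\ell)$. Otherwise, let all CAVs but one imitate a nominal driver with $\beta_i=1$. This increases $\Theta$ by $o(\Theta)$. Theorem 2 then applies with any $\ell'\in(\ell_0,\ell)$ and any $\gamma>0$. Let $\ell'\uparrow\ell$ and $\gamma\downarrow0$. ∎

**Corollary 2 (When smoothing is optimal).** In the setting of Theorem 3, the following statements hold.

1) If $\ell\notin(\ell_0,\ell_2)$, then $\mathcal V\to U(\ell)$ as $N\to\infty$, for every $\alpha\le\Lambda^{-1}$.

2) If $\ell\in(\ell_0,\ell_2)$, then for every sufficiently small $\alpha$, one CAV exceeds the equilibrium bound by at least $(\hat U(\ell)-U(\ell))/2>0$ on all sufficiently long rings.

*Proof.* Combine Theorems 2 and 3 with (6). ∎

**Remark 2.** For identical drivers, uniform flow on a long ring is linearly unstable when $V'>\beta+\alpha/2$ [15]. This forces $\ell\in(\ell_1,\ell_2)$, so the second case contains the whole unstable range, including any part where $V$ is concave. It also contains the interval $(\ell_0,\ell_1]$, where uniform flow is stable.

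## V. Numerical Example

We evaluate the formulas for the nominal function in [4]:

$$V(s)=15\Big(1-\cos\frac{\pi(s-5)}{30}\Big)\ \text{m/s},\qquad5\le s\le35\ \text{m},$$

extended by constants. Assumption 1 holds for $1.14\le\beta<\pi/2$, in $\mathrm{s}^{-1}$. For $\beta=1.2$, the envelope is $\hat V(s)\approx1.2s-7.36$ for spacings between $6.24$ m and $26.70$ m. The table lists values of the closed-form limit. They are not simulation results.

| $L/N$ (m) | Equilibrium bound (m/s) | Limit in Theorem 3 (m/s) | Gain |
|---|---|---|---|
| 10 | 2.01 | 4.64 | 131% |
| 15 | 7.50 | 10.64 | 42% |
| 20 | 15.00 | 16.64 | 11% |
| 30 | 27.99 | 27.99 | 0% |

The nominal gains in [4] are $\alpha=0.6$ and $\beta=0.9$. Theorem 2 does not cover them, since $V(s)>0.9s$ near $s=29$ m. Corollary 1 does apply. At $L/N=20$ m, it limits any vanishing fraction of CAVs to about $19.04$ m/s as $N\to\infty$.

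## VI. Conclusion

We have bounded the average velocity of a nonlinear mixed ring over all controllers. For the S-shaped class of Theorem 3, the bound is exact in the limit of a long ring followed by weak relaxation, and one CAV with a periodic input approaches it. In this regime, a single CAV can change the throughput of an arbitrarily long ring by a fixed amount beyond what any uniform flow allows. The price is a persistent wave, whose cost in fuel and comfort is outside our objective.

Several questions remain open. The thresholds on $\alpha$ and $N$ in Theorem 2 are not explicit, and we have not determined the maximum at a fixed $\alpha$ for $\ell\in(\ell_0,\ell_2)$. When $\alpha_i$ varies irregularly, the correction in Theorem 1 is of order $N$, so the two bounds need not match. We have also not decided whether a ring without any CAV can approach the envelope. Finally, driver noise and reaction delays are not included in the model.

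## Appendix A: Proof of Lemma 2

We show that a lower bound on the acceleration, as a function of the velocity, passes from each vehicle to its follower. Treating the slope of a bistable front as a function of its level is classical for reaction–diffusion equations [18]. Here the slow variable $b$ must be controlled at the same time.

Put $\rho(v)=U(v+b_*)-v$ and $v_m=\xi_m-b_*$. Then $\rho$ vanishes at $v_-,v_m,v_+$, and

$$(v-v_m)\rho(v)>0\ \text{ on }(v_-,v_+)\setminus\{v_m\},\qquad\rho'(v_m)>0,\qquad-1<\rho'(v_\pm)<0. \tag{12}$$

The proof uses only (12), the parameter and regularity bounds of Definition 3, and $|R_i|\le v_{\max}$. These are preserved by $(v,b)\mapsto(-v,-b)$, so it suffices to treat rising fronts.

Consider one driver and drop its index. Write $u$ for its leader's velocity, $\omega=\alpha_i/\alpha\in[1,\Lambda]$, and $\mu=U_i'(v+b)$. Thus $R_b=\mu$ and $R_v=\mu-1$. For small $\varepsilon$, we have $\mu_0\le\mu\le1-\mu_0$ in fixed neighborhoods of $X_\pm$, with $\mu_0>0$. In each neighborhood the equilibria form an increasing curve, within $O(\varepsilon)$ of the nominal one.

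Constants are chosen in the order $d,d',K,x_0,d'',M,\zeta,\eta$, followed by the bounds on $\varepsilon$ and $\alpha$. All choices are uniform over the driver class.

**Step 1: The terminal box.** Choose $d>0$ with $v_+-2d>v_m$, and then $d'\in(0,\delta)$, so that the following holds for small $\varepsilon$. For every $c\in[v_+-2d,\,v_+-d/2]$, the box $B_+$ of Lemma 1 with velocity range $[c,v_++d]$ lies within $\delta$ of $X_+$, and its $b$-range contains $[b_*-d',b_*+d']$. Put $\bar c=v_+-d$ and $\rho_0=\rho(\bar c)/2>0$.

**Step 2: A steepness profile.** Define

$$\Psi(v)=C_K(v-v_-)(\bar c-v)\,e^{-K(v-v_m)^2/2},$$

where $C_K$ makes $\Psi'(v_-)=1$. Let $J=\rho'\Psi-\rho\Psi'$. On $(v_-,\bar c)$,

$$\frac J\Psi=\Big[\rho'-\frac{\rho}{v-v_-}+\frac{\rho}{\bar c-v}\Big]+K(v-v_m)\rho.$$

The bracket is positive in a neighborhood of $v_m$. It is at least $-C(v-v_-)$ everywhere, since $\rho'$ is Lipschitz and $\rho>0$ near $\bar c$. Outside that neighborhood, (12) bounds $(v-v_m)\rho$ below by a positive multiple of $v-v_-$. Also $J(\bar c)=-\rho(\bar c)\Psi'(\bar c)>0$. Hence, for all large $K$,

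$$J>0\quad\text{on }(v_-,\bar c\,]. \tag{13}$$

Moreover, $\Psi(v_-+x)=x+\Omega x^2+O_K(x^3)$, where $\Omega=K(v_m-v_-)-1/(\bar c-v_-)$ tends to infinity with $K$.

For large $M\ge3\Lambda$ and small $\zeta>0$, set

$$a=v_-+\zeta,\qquad\chi(v)=M\Psi(v-\zeta).$$

Let $c$ be the largest point of $(a,\bar c+\zeta)$ with $\chi(c)=\rho_0$. Then $\bar c+\zeta-c$ is of exact order $1/M$, so $c$ lies in the range allowed in Step 1.

**Step 3: Positivity estimates.** Define

$$D(v,b)=(\mu-1)\chi-(\chi'+\omega\mu)R.$$

Let $(v_--\zeta,\underline b)$ and $(a,b_a)$ be the driver's equilibria near $X_-$, and let $B_-$ be the box with these corners. Write $\mu_a$ for the value of $\mu$ at $(a,b_a)$, and put

$$x=v-a,\qquad k=\frac{1-\mu_a}{1+\omega\mu_a/M},\qquad h=\frac{\omega k}M.$$

We show that the constants can be chosen so that $D>0$ on

$$G_1=\{0\le x\le x_0,\ \underline b\le b<b_a+hx\},\qquad G_2=\{a+x_0\le v\le c,\ |b-b_*|\le d''\}.$$

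On the line $b=b_a+hx$, we have $R=-kx+O(x^2)$ and $\mu=\mu_a+O(x)$. The choice of $k$ cancels the linear terms in

$$\begin{aligned}(h\chi+\omega R)/\omega&=k\Omega x^2+O(x^2)+O_K(x^3),\\ D/M&=(2k-1+\mu_a)\Omega x^2+O(x^2)+O_K(x^3).\end{aligned} \tag{14}$$

All remainders are uniform in $M$, and the $O(x^2)$ terms are also uniform in $K$. Since $k\ge\frac34(1-\mu_a)$, both coefficients of $\Omega x^2$ are at least $\mu_0/2$.

Fix $K$ large, and then $x_0<\delta/2$ small, so that both expressions in (14) are positive for $0<x\le x_0$. We also require that $\Psi$ be convex and $\Lambda\Psi\le\mu_0/2$ on $[v_-,v_-+2x_0]$. Then $\Psi'\ge1$ there. For large $M$, almost everywhere on each vertical segment of $G_1$,

$$\partial_bD=-\mu(\chi'+\omega\mu)+U_i''\,(\chi-\omega R)\le-\mu_0M/2+\Lambda^2v_{\max}<0.$$

Since $D\ge0$ on the line, this gives $D>0$ on all of $G_1$, including $x=0$.

On $G_2$,

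$$D/M=J(v-\zeta)+O_K(d''+\zeta+\varepsilon)+O(1/M).$$

By (13), this has a positive lower bound when $d''\le d'$, $1/M$, $\zeta$ and $\varepsilon$ are small. With the same choices,

$$R(c,b)>\rho_0\quad\text{for }|b-b_*|\le d''. \tag{15}$$

The zero of $\Psi$ at $\bar c$ is simple, so

$$I:=\int_{a+x_0}^c\frac{dv}{\chi(v)}=O\Big(\frac{\log M}M\Big).$$

Take $M$ so large that $I\le1$, $\Lambda v_{\max}I\le d''/4$, and $\chi\ge\rho_0$ on $[a+x_0,c]$. For large $M$ and small $\zeta$ and $\varepsilon$, the set $B_-\cup G_1$ lies within $\delta$ of $X_-$, and $|b-b_*|\le d''/4$ on it. Finally, take $\eta$ and $\varepsilon$ so small relative to $\zeta$ that the closed $\eta$-neighborhood of $X_-$ lies in the interior of $B_-$.

**Step 4: Transmission through one driver.** Call a continuous function $u$ with values in $[v_--\zeta,\,v_++d]$ a *front* if it passes through the following stages in order, where the later stages may never be reached:

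- (F1) $u\le a$;
- (F2) on an open time interval, $u$ is $C^1$, $a<u<c$ and $\dot u\ge\alpha\chi(u)$;
- (F3) $u\ge c$ from then on.

The input $v_0$ is a front when $\alpha\max_{[a,c]}\chi\le A$. Suppose that $u$ is a front and that the follower starts in the interior of $B_-$. We show that $v$ is a front.

*Before $v$ reaches $a$.* Only the face $v=a$ of $B_-$ requires an upper bound on $u$. The state therefore stays in $B_-$ until the first time $t_a$ with $v=a$. In this box, $\dot b\le\omega\alpha(b_a-b)$, so $b<b_a$ persists. If $t_a$ is finite, then $R<0$ and $\dot v\ge0$ at $t_a$. By (5), $u(t_a)>a$, so the leader has left stage (F1).

*Between $a$ and $c$.* Let $T$ be the first time with $v=c$, and put

$$Q=\dot v-\alpha\chi(v).$$

We have $Q(t_a)\ge0$. Consider any interval $[t_a,t^*]$, with $t^*\le T$, on which $Q\ge0$. On it, $v\ge a$ and $v$ is nondecreasing.

We first check that the state stays in $G_1\cup G_2$. While $x\le x_0$, it cannot cross $b=\underline b$, where $R\le0$. It cannot reach the line $b=b_a+hx$ at $x=0$, by the preceding bound on $\dot b$. At a first contact with $x>0$, (14) would give

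$$\frac d{dt}(b-hx)\le-\alpha(\omega R+h\chi)<0,$$

which is impossible. After the time $S$ at which $x=x_0$, the interval lasts at most $I/\alpha$, and $b$ changes by at most $\Lambda v_{\max}I$. Thus the state stays in $G_1\cup G_2$, with $|b-b_*|\le d''/2$.

Now suppose that $Q=0$ at some time in $[t_a,t^*]$. If the leader were in stage (F3), then (15) would give, for small $\alpha$,

$$Q\ge(\beta-C_M\alpha)(c-v)+\alpha\big(\omega R(c,b)-\rho_0\big)>0,$$

where $C_M$ is a Lipschitz constant of $\omega R-\chi$ in $v$. So the leader is in stage (F2), and $Q$ is differentiable at this time. From (5) and $Q=0$,

$$\beta(u-v)=\alpha(\chi-\omega R),\qquad\dot R=\alpha\big[(\mu-1)\chi-\omega\mu R\big].$$

Substitute these and $\dot u\ge\alpha\chi(u)$ into $\dot Q=\beta(\dot u-\dot v)+\omega\alpha\dot R-\alpha\chi'\dot v$. We obtain

$$\dot Q\ge\omega\alpha^2D+\alpha\beta\big[\chi(u)-\chi(v)-\chi'(v)(u-v)\big]. \tag{16}$$

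Here $u-v=O_M(\alpha)$. In $G_1$, both $u$ and $v$ lie in $[a,a+2x_0]$, so the bracket is nonnegative by convexity. In $G_2$, the last term is $O_M(\alpha^3)$, while $D$ has a positive lower bound.

For small $\alpha$, it follows that $\dot Q>0$ at every such zero. By continuation, $Q>0$ on $(t_a,T)$. Hence $v$ satisfies (F2) there, and $T\le S+1/\alpha$.

*After $v$ reaches $c$.* At time $T$ the state lies in $B_+$. If the leader is already in stage (F3), Lemma 1 keeps it there.

Otherwise, $Q(T)\ge0$ and (5) give $u(T)\ge c-O(\alpha)$. Since $\dot u\ge\alpha\rho_0$, the leader reaches $c$ at a time $T'=T+O(1)$. At any zero of $\dot v$ in $[T,T')$, we would have

$$\ddot v=\beta\dot u-\omega^2\alpha^2\mu R\ge\alpha\beta\rho_0-O(\alpha^2)>0.$$

As $\dot v(T)>0$, there is no such zero. From $\dot v>0$ and $u<c$, we get $c\le v\le c+O(\alpha)$ on $[T,T']$. Meanwhile $b$ changes by $O(\alpha)$. The state thus stays in $B_+$ until $T'$, and afterwards by Lemma 1.

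Therefore $v$ is a front. Induction over the vehicles proves the lemma, with $S_i=S$ and $T_i=T$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $E_i(t)$ be the claimed bound, and let $(x_i,y_i)$ be the difference of the two states. Clearly $|x_0|\le E_0$. Suppose $|x_{i-1}|\le E_{i-1}$. The functions $R_i$ have a common Lipschitz constant, so the upper Dini derivatives satisfy

$$\tfrac d{dt}|x_i|\le\beta_i(E_{i-1}-|x_i|)+C\alpha\|(x_i,y_i)\|,\qquad\tfrac d{dt}|y_i|\le C\alpha\|(x_i,y_i)\|.$$

Since $\lambda/\beta_i\le\delta/2$,

$$\beta_i(E_{i-1}-E_i)=\beta_i\big(e^{\lambda(1-\delta)/\beta_i}-1\big)E_i\le\lambda(1-\delta/2)E_i.$$

If $C\alpha<\lambda\delta/2$, then $E_i$ is a strict upper barrier for both components, which vanish up to time $\tau$. Induction on $i$ completes the proof. ∎

*Proof of Lemma 4.* We use a weighted version of the $L^1$ contraction for monotone relaxation systems [19]. Put $(x_i,y_i)=X_i-X_i^+$ and $x_0=v_0-v_+$, and let $t_i=\tau+q\Theta_i$. For $t\ge t_i$,

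$$R_i=-(1-\mu)x_i+\mu y_i,$$

where $\mu=\mu(t)$ is a secant slope of $U_i$. For small $\delta$ and $\varepsilon$, it lies in $[\underline\mu,1]$ with a constant $\underline\mu>1/q$. Set

$$Z=(1-\mu)|x_i|-\mu|y_i|\le(1-\underline\mu)|x_i|-\underline\mu|y_i|.$$

Almost everywhere, (5) gives

$$\tfrac d{dt}|x_i|\le\beta_i(|x_{i-1}|-|x_i|)-\alpha_iZ,\qquad\tfrac d{dt}|y_i|\le\alpha_iZ.$$

For $0<\lambda'<\alpha\underline\mu$, let $w_i=\lambda'/(\alpha_i\underline\mu-\lambda')$ and $H_i=|x_i|+(1+w_i)|y_i|$. Then

$$\dot H_i+\lambda'H_i\le\beta_i|x_{i-1}|-\Big(\beta_i-\frac{\lambda'(1+w_i)}{\underline\mu}\Big)|x_i|\le\beta_i|x_{i-1}|-\beta_ie^{-\lambda'q/\beta_i}|x_i|.$$

The last inequality holds for small $\lambda'$, uniformly in $i$, because $q>1/\underline\mu$.

Define $I_i(t)=\int_{t_i}^te^{\lambda'(r-t_i)}|x_i(r)|\,dr$. Multiply by $e^{\lambda'(t-t_i)}$, integrate, and use $t_i-t_{i-1}=q/\beta_i$. This gives

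$$e^{\lambda'(t-t_i)}H_i(t)+\beta_ie^{-\lambda'q/\beta_i}I_i(t)\le H_i(t_i)+\beta_ie^{-\lambda'q/\beta_i}I_{i-1}(\infty).$$

Since $I_0=0$ and $H_i(t_i)$ is uniformly bounded, we get $I_i(\infty)\le Ci$. The same inequality then yields $H_i(t)\le C'i\,e^{-\lambda'(t-t_i)}$. ∎
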